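# Seniority UCBV: Optimal Regret for Data Capture from a Growing Pool of Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A process that follows $k$ users of a social medium at a time learns of new users through the data it collects. The regret bound proved for *WhichStreams* (Gisselbrecht et al. 2015) nevertheless assumes that all users are known in advance. We remove this assumption and determine the optimal regret. Let $\sigma_{(1)}\ge\dots\ge\sigma_{(K)}$ be the reward standard deviations of the users met in $n$ steps, and let

$$\Phi=\sum_{i\le k}\sigma_{(i)}+\Big(k\sum_{i>k}\sigma_{(i)}^2\Big)^{1/2}.$$

We give a policy that knows only $k$ and has regret $O(\Phi\sqrt n+K\ln^2(2nK))$, however discovery reacts to past rewards. For every variance profile with $K\ge2k$, and every $n\ge K/k$, all policies have worst-case regret $\Omega(\Phi\sqrt n+K)$, even when the users are known. Our policy also attains the optimal coefficient of $\ln n$, which is at most a quarter of the coefficient in the *WhichStreams* bound.

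## 1 Introduction

Streaming interfaces let a client listen to only a small part of a social medium. Gisselbrecht et al. (2015) treat the choice of that part as a bandit problem with $k$ simultaneous plays, and point out two features of the application. Users differ widely in how variable their output is. Moreover, no list of users is available, so candidates must be gathered from the captured messages. Their main result (their Proposition 2) is a logarithmic regret bound that reflects the first feature and assumes the second away.

Take Twitter, where accounts are found through replies and retweets. The messages that determine the rewards also determine who is discovered. Discovery may, for example, stop just when the best known user has had a run of bad luck. The users we compete with are then a random set, correlated with our estimation errors. A union bound handles this correlation, but multiplies the worst-case regret by a logarithmic factor. We show that no such factor is needed.

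We make three contributions:

- We give a policy whose worst-case regret has leading term $\Phi\sqrt n$ under arbitrary adaptive discovery, with unknown variances and horizon. To our knowledge, this bound is new even for a fixed pool, and its extension to adaptive discovery is new even for $k=1$ and equal variances.
- We show that the same policy attains the optimal logarithmic constant.
- We prove that $\Phi\sqrt n$ is the optimal order for each variance profile with $K\ge2k$.

Section 2 sets out the model. Section 3 presents and analyzes the policy. Section 4 proves the lower bound, and Section 5 discusses earlier work.

## 2 Data Capture with Discovery

Each user in a countable set $\mathcal U$ has an unknown reward law on $[0,1]$. Let $\mathcal F_t$ be the history after step $t$, including any randomness used by the environment. At step $t$, the process:

1. Receives a finite, $\mathcal F_{t-1}$-measurable pool $\mathcal P_t\subseteq\mathcal U$ that contains all earlier pools and has at least $k$ users;
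2. Follows a set $\mathcal K_t\subseteq\mathcal P_t$ of $k$ users, possibly with the help of a random draw independent of $\mathcal F_{t-1}$;
3. Observes their rewards. Given $\mathcal F_{t-1}$ and the draw, each reward has its user's law.

Nothing else is assumed about the pools. Rewards within a step may be arbitrarily dependent. Writing $\mu_i$ for the mean reward of user $i$, we define the regret by

$$R_n=\sum_{t=1}^n r_t,\qquad r_t=\max_{S\subseteq\mathcal P_t,\ |S|=k}\ \sum_{j\in S}\mu_j-\sum_{i\in\mathcal K_t}\mu_i .$$

For a fixed pool, $\mathbb E[R_n]$ is the usual expected regret. In general, the regret against any fixed set of $k$ users of $\mathcal U$ is at most $R_n$ plus the total number of steps these users spend undiscovered.

## 3 A Bandit Approach to Growing Pools

### 3.1 Background

**Notations.** We number users $1,2,\dots$ in order of discovery, breaking ties by a fixed rule. User $i$ has law $\nu_i$, mean $\mu_i$ and variance $\sigma_i^2$. These are measurable with respect to $\mathcal H_i$, the history at the moment $i$ is discovered. Note that $\mathcal H_i\subseteq\mathcal H_j$ for $i\le j$.

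Given $\mathcal H_i$, the successive rewards $g_{i,1},g_{i,2},\dots$ of user $i$ are i.i.d. with law $\nu_i$. As usual, we extend this sequence by independent draws if $i$ is followed finitely often. Its first $s$ terms have empirical law $\widehat\nu_{i,s}$ and mean $\widehat\mu_{i,s}$, and we set $Q_{i,s}=\sum_{r\le s}(g_{i,r}-\widehat\mu_{i,s})^2$. User $i$ is followed $\tau_i(t)$ times in the first $t$ steps. The letter $C$ denotes a universal constant that may change from line to line.

For a pool $\mathcal P$ with sorted standard deviations $\sigma_{(i)}$, let $\Phi(\mathcal P)=\Phi_1+\Phi_2$, where

$$\Phi_1=\sum_{i\le k}\sigma_{(i)},\qquad \Phi_2=\Big(k\sum_{i>k}\sigma_{(i)}^2\Big)^{1/2}.$$

This quantity is nondecreasing in $\mathcal P$, and $\Phi^2\le2k\sum_i\sigma_i^2$. Put $h(x)=\min(x,x^2)$. If $\Phi=\Phi(\mathcal P)>0$, then

$$\sum_{i\in\mathcal P}h(k\sigma_i/\Phi)\le k\Phi_1/\Phi+k\Phi_2^2/\Phi^2\le k. \tag{1}$$

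**Combinatorial UCBV.** Consider a fixed pool with optimal set $\mathcal K^*$ and $k$-th largest mean $\theta$. Gisselbrecht et al. (2015) bound the regret of their policy CUCBV by

$$\ln(n)\sum_{i\notin\mathcal K^*}\Big(C_0+8\Big(\frac{\sigma_i^2}{\delta_i^2}+\frac2{\delta_i}\Big)\Big)\Delta_i+D_0. \tag{2}$$

Here $C_0,D_0$ are constants, $\delta_i=\theta-\mu_i$, and $\Delta_i\ge\delta_i$ is the gap between $\mu_i$ and the average mean in $\mathcal K^*$.

**Tools.** Let $\nu$ be a law on $[0,1]$ with mean $\mu$ and variance $\sigma^2$. An i.i.d. sample from $\nu$ satisfies the maximal Bernstein inequality

$$\mathbb P\Big(\max_{s\le N}s|\widehat\mu_s-\mu|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2N\sigma^2+2y/3}\Big). \tag{3}$$

By Theorem 10 of Maurer and Pontil (2009), it also satisfies, for each $s$ and $u>0$,

$$\mathbb P\big(|\sqrt{Q_s}-\sigma\sqrt{s-1}|>\sqrt{2u}\big)\le2e^{-u}. \tag{4}$$

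Let $I(\nu,x)$ be the infimum of $\mathrm{KL}(\nu,\nu')$ over laws $\nu'$ on $[0,1]$ with mean at least $x$. It is nondecreasing in $x$. Honda and Takemura (2010) show that, for $0<x<1$,

$$I(\nu,x)=\max_{0\le\lambda\le1}\mathbb E_{X\sim\nu}\ln\Big(1-\lambda+\lambda\frac{1-X}{1-x}\Big). \tag{5}$$

**Lemma 1.**

*(a) $I(\nu,\mu+\delta)\ge\delta^2/(2\sigma^2+4\delta)$ for $0<\delta\le1-\mu$.*

*(b) $I(\nu,\alpha x)\le\alpha I(\nu,x)$ for $0<\alpha\le1$.*

*(c) If $\mu<\theta\le1$, then $I(\nu,x)\to I(\nu,\theta)$ as $x\uparrow\theta$.*

*Proof.* (a) Let $x=\mu+\delta$. If $x=1$, the left side is infinite. Otherwise put $w=\sigma^2+\delta^2$ and $a=\delta/(w+\delta)$, and take $\lambda=a(1-x)$ in (5). Since $\ln(1+y)\ge y-y^2/(2(1-a))$ for $y\ge-a$,

$$I(\nu,x)\ge\mathbb E\ln(1+a(x-X))\ge a\delta-\frac{a^2w}{2(1-a)}=\frac{\delta^2}{2(w+\delta)}\ge\frac{\delta^2}{2\sigma^2+4\delta}.$$

(b) Replace $\nu'$ by $\alpha\nu'+(1-\alpha)\nu$ and use the convexity of KL.

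(c) For $\theta<1$, (5) gives $I(\nu,x)\ge I(\nu,\theta)-\ln\frac{1-x}{1-\theta}$. For $\theta=1$, taking $\lambda=1/2$ shows that $I(\nu,x)\to\infty$. □

### 3.2 The Seniority UCBV Policy

Step $t$ belongs to *epoch* $T=2^b$, where $b=\lceil\log_2t\rceil$. At this step, write

$$s_i=\tau_i(t-1)<T,\qquad \Lambda_i=\ln\big(3k\,i^2\,T(b+1)^2\big).$$

**Confidence bounds.** Set $U_{i,t}=1$ if $s_i=0$, and otherwise

$$U_{i,t}=\min_{1\le s\le s_i}\ \sup\{x\in[0,1]:\ sI(\widehat\nu_{i,s},x)\le\Lambda_i+\ln(s+1)\}.$$

**Calibration.** User $i$ is *calibrated* if $Q_{i,s}\ge16\Lambda_i$ for some $s\le s_i$. Using the first such $s$, set $\bar\sigma_i=\frac32\sqrt{Q_{i,s}/(s-1)}$. Within an epoch, the set of calibrated users can only grow.

Let $\rho_t$ be the smallest $\rho\in\{2^z:z\in\mathbb Z\}$ such that

$$\sum_{i\text{ calibrated}}h(\bar\sigma_i/\rho)\le k, \tag{6}$$

with $\rho_t=0$ if no user is calibrated. The *tolerance* is $\epsilon=\rho_t/\sqrt T$.

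**Scores.** For $\rho=\rho_t>0$, define

$$m(\sigma)=T\min(1,\sigma^2/\rho^2),\qquad B(\sigma,s)=\frac{\max(\rho,\sigma)}{\sqrt T}+\frac{\sigma\,m(\sigma)^{1/4}}{s^{3/4}}.$$

Both are nondecreasing in $\sigma$, with $m(3\sigma)\le9m(\sigma)$ and $B(3\sigma,s)\le6B(\sigma,s)$. The score of user $i$ is

$$v_{i,t}=\begin{cases}\min\{U_{i,t},\ \widehat\mu_{i,s_i}+B(\bar\sigma_i,s_i)\}&\text{if $i$ is calibrated,}\\ U_{i,t}&\text{otherwise.}\end{cases} \tag{7}$$

**Seniority.** The bonus $B$ contains no logarithm, so some good users will be underestimated. The policy therefore sometimes revisits users near the selection threshold, taking the earliest discovered first. A user can then be overtaken in this queue only by users whose means were fixed before any of its own rewards were drawn. Let $\mathcal D=\{2,4,8,\dots\}$.

> **Algorithm 1: Seniority UCBV.** Input: $k$. At each step $t$:
>
> 1. Compute the scores (7). Let $\mathcal L_t$ be the $k$ users with the highest scores, and $\ell_t$ the lowest of their scores.
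> 2. Draw $D_t$, equal to $d$ with probability $d^{-3}$ for each $d\in\mathcal D$, and to $0$ with the remaining probability $6/7$.
> 3. If $D_t\epsilon=0$, follow $\mathcal L_t$ and end the step.
> 4. Let $\mathcal B_t=\{i\in\mathcal P_t:|v_{i,t}-\ell_t|\le D_t\epsilon\}$. The *queue* lists, in order of discovery, the calibrated users of $\mathcal B_t$ with $s_i\le D_t\,m(\bar\sigma_i)$.
> 5. Follow $\mathcal L_t\setminus\mathcal B_t$. Fill the other $|\mathcal L_t\cap\mathcal B_t|$ places from the front of the queue and, if it runs out, from the rest of $\mathcal B_t$.

Followed users have scores at least $\ell_t-D_t\epsilon$, and the others have scores at most $\ell_t+D_t\epsilon$. Hence

$$v_{i,t}\ge v_{j,t}-2D_t\epsilon\qquad(i\in\mathcal K_t,\ j\in\mathcal P_t\setminus\mathcal K_t). \tag{8}$$

### 3.3 Theoretical Convergence

Our main result is the following.

**Proposition 1.** *For every $k$, all reward laws, every discovery mechanism and every $n\ge1$, Algorithm 1 satisfies*

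$$\boxed{\ \mathbb E[R_n]\le C\sqrt{n\,\mathbb E[\Phi(\mathcal P_n)^2]}+C\,\mathbb E\big[K_n\ln^2(2nK_n)\big]\ }$$

*where $K_n=|\mathcal P_n|$ and $C$ is universal.*

**Proposition 2.** *Let $\mathcal U$ be finite. Let $\theta$ be the $k$-th largest mean in the final pool $\mathcal P_\infty=\bigcup_t\mathcal P_t$, and let $\delta_i=\theta-\mu_i$. For every discovery mechanism, Algorithm 1 satisfies*

$$\limsup_{n\to\infty}\frac{\mathbb E[R_n]}{\ln n}\le\mathbb E\sum_{i\in\mathcal P_\infty:\,\delta_i>0}\frac{\delta_i}{I(\nu_i,\theta)}\le\mathbb E\sum_{i\in\mathcal P_\infty:\,\delta_i>0}\Big(\frac{2\sigma_i^2}{\delta_i}+4\Big).$$

For a fixed pool, Algorithm 1 therefore satisfies (2) with $C_0=0$, with $\delta_i$ in place of $\Delta_i$, and with any number above $2$ in place of $8$, for some instance-dependent $D_0$.

Both proofs start from the same estimates. Call step $t$ *good* if, for all $i\in\mathcal P_t$ and $1\le s\le s_i$,

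$$\begin{aligned}
sI(\widehat\nu_{i,s},\mu_i)&\le\Lambda_i+\ln(s+1),\\
|\sqrt{Q_{i,s}}-\sigma_i\sqrt{s-1}|&\le2\sqrt{\Lambda_i},\\
|\widehat\mu_{i,s}-\mu_i|&\le2\sigma_i\sqrt{\Lambda_i/s}+2\Lambda_i/s.
\end{aligned} \tag{9}$$

This event belongs to $\mathcal F_{t-1}$.

**Lemma 2.** *The expected number of steps that are not good is at most $5/k$. At a good step:*

*(a) $\mu_i\le U_{i,t}$, and $U_{i,t}\le\mu_i+4\sigma_i\sqrt{\Lambda_i/s_i}+14\Lambda_i/s_i$ if $s_i\ge1$;*

*(b) a calibrated user has $\sigma_i\le\bar\sigma_i\le3\sigma_i$ and $\sigma_i^2s_i\ge1$;*

*(c) an uncalibrated user has $0\le v_{i,t}-\mu_i\le42\Lambda_i/\max(s_i,1)$;*

*(d) $\rho_t\le6\Phi(\mathcal P_t)/k$.*

*Proof.* Fix an epoch and a user, condition on $\mathcal H_i$, and drop the index $i$. The first line of (9) is trivial if $\mu\in\{0,1\}$. Otherwise consider the nonnegative martingale of mean one

$$M_s=\int_0^1\prod_{r\le s}\Big(1-\lambda+\lambda\frac{1-g_r}{1-\mu}\Big)d\lambda .$$

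The integrand is a nonnegative combination of the functions $\lambda^a(1-\lambda)^{s-a}$. Each is at most $1/\binom sa$, which is $s+1$ times its integral. By (5), $e^{sI(\widehat\nu_s,\mu)}\le(s+1)M_s$. By Ville's inequality, the first line of (9) fails for some $s$ with probability at most $e^{-\Lambda}$.

By (3) and (4), the other two lines fail for some $s<T$ with probability at most $4Te^{-2\Lambda}\le4e^{-\Lambda}$. Summing over users, a step of epoch $2^b$ fails to be good with probability at most $3/(k2^b(b+1)^2)$. Summing over steps gives at most $5/k$.

(a) The lower bound is the first line of (9). For the upper bound, take $s=s_i$ and note that $\ln(s+1)\le\Lambda$. By Lemma 1(a), a point $\widehat\mu_s+\delta$ with $\delta>0$ in the set defining $U_{i,t}$ satisfies $\delta^2\le4\Lambda Q_s/s^2+8\Lambda\delta/s$. Therefore

$$\delta\le2\sqrt{\Lambda Q_s}/s+8\Lambda/s\le2\sigma\sqrt{\Lambda/s}+12\Lambda/s.$$

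Add the third line of (9).

(b) At the calibration index, $2\sqrt\Lambda\le\sqrt{Q_s}/2$. So $\sigma\sqrt{s-1}$ lies between $\sqrt{Q_s}/2\ge1$ and $3\sqrt{Q_s}/2$.

(c) The case $s_i=0$ is clear. Otherwise $Q_{s_i}<16\Lambda$ gives $\sigma\sqrt{s_i}\le7\sqrt\Lambda$, and we apply (a).

(d) If some user is calibrated, then $3\Phi(\mathcal P_t)/k$ satisfies (6), by (b) and (1). Round it up to a power of two. □

**Proof of Proposition 1.** Fix deterministic values $T$ and $\rho=2^z$, and put $\epsilon=\rho/\sqrt T$. The corresponding *phase* $\mathcal T$ is the set of good steps $t\le n$ of epoch $T$ with $\rho_t=\rho$. Thus $\{t\in\mathcal T\}\in\mathcal F_{t-1}$. Steps 1 to 4 bound the regret of one phase, and Step 5 adds up the phases.

Let $\mathcal C$ be the set of users calibrated at the last step of $\mathcal T$, with $\mathcal C=\emptyset$ if $\mathcal T=\emptyset$. It contains every user who is calibrated at some step of the phase. Put

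$$m_i=m(\sigma_i),\qquad \epsilon_i=\frac{\max(\rho,\sigma_i)}{\sqrt T},\qquad \psi_i=\epsilon_im_i=\rho\sqrt T\,h(\sigma_i/\rho).$$

For $\sigma_i>0$, we have $\epsilon_i=\sigma_i/\sqrt{m_i}$ and $B(\sigma_i,s)=\epsilon_i(1+(m_i/s)^{3/4})$.

*Step 1: estimation errors.* If $\sigma_i=0$, set $W_i=2$. Otherwise let $W_i$ be the least $w\in\mathcal D$ such that

$$|\widehat\mu_{i,s}-\mu_i|\le B(\sigma_i,s)+\epsilon_iw\,\mathbf 1\{s\le wm_i\}\quad\text{for all }s\ge\sigma_i^{-2}.$$

If this inequality fails at $s=xm_i$, then

$$\frac{s|\widehat\mu_{i,s}-\mu_i|}{\sigma_i\sqrt s}>x^{1/2}+x^{-1/4}+wx^{1/2}\mathbf 1\{x\le w\}\ge\max(x^{1/2},x^{-1/4},w^{1/3}).$$

For $x\le w$, the last bound uses $(x^{-1/4})^{2/3}(wx^{1/2})^{1/3}=w^{1/3}$.

Consider the indices $s\ge\sigma_i^{-2}$ with $2^l\le x<2^{l+1}$, where $l\in\mathbb Z$. They lie in $[a,2a]$, where $a=\max(2^lm_i,\sigma_i^{-2})$. A failure at one of them implies $s|\widehat\mu_{i,s}-\mu_i|\ge z_l\sigma_i\sqrt a$, where $z_l=\max(2^{(|l|-1)/4},w^{1/3})\ge1$. Since $\sigma_i\sqrt a\ge1$, (3) bounds its probability by $2e^{-z_l^2/(4+z_l)}\le2e^{-z_l/5}$.

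Summing over $l$ gives $\mathbb P(W_i>w\mid\mathcal H_i)\le Ce^{-w^{1/3}/10}$. Hence

$$\mathbb P(W_i\ge d\mid\mathcal H_i)\le Ce^{-d^{1/3}/13}\qquad(d\in\mathcal D). \tag{10}$$

By Lemma 2(a,b), a user calibrated at a step $t\in\mathcal T$ satisfies

$$-\epsilon_iW_i\mathbf 1\{s_i\le W_im_i\}\le v_{i,t}-\mu_i\le7B(\sigma_i,s_i)+\epsilon_iW_i\mathbf 1\{s_i\le W_im_i\}. \tag{11}$$

Let $e_{i,t}=|v_{i,t}-\mu_i|$ and $\mathcal E=\sum_{t\in\mathcal T}\sum_{i\in\mathcal K_t}e_{i,t}$. Let $\mathcal E^0$ be the part of this sum that comes from uncalibrated users.

Suppose user $i$ is followed $n_i\le T$ times in the phase while calibrated. The corresponding values of $s_i$ are distinct positive integers. We have $\sum_{1\le s\le m_i}(m_i/s)^{3/4}\le4m_i$ and $\epsilon_in_i\le\epsilon n_i+\psi_i$. So the terms $B(\sigma_i,s_i)$ add up to at most $2\epsilon n_i+6\psi_i$. The indicator terms in (11) add up to at most $\psi_iW_i^2$. Since $W_i\ge2$,

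$$\mathcal E\le\mathcal E^0+14k\epsilon|\mathcal T|+12\sum_{i\in\mathcal C}\psi_iW_i^2. \tag{12}$$

*Step 2: decomposition of the regret.* The *cell* of user $j$ is $\lfloor\mu_j/\epsilon\rfloor$. Call $j$ a *pioneer* if it is among the first $k$ discovered users of its cell. This property is $\mathcal H_j$-measurable.

Sort $\mathcal P_t$ by decreasing cell, breaking ties by order of discovery, and let $\mathcal O_t$ be the first $k$ users. Their total mean is within $k\epsilon$ of the optimum. Because no user leaves the pool, every member of $\mathcal O_t$ is a pioneer.

Let $\pi_t$ be the increasing bijection from $\mathcal O_t\setminus\mathcal L_t$ to $\mathcal L_t\setminus\mathcal O_t$, and put

$$F_t=\sum_{j\in\mathcal O_t\setminus\mathcal L_t}(\mu_j-v_{\pi_t(j),t})_+ .$$

By (8), the total score of $\mathcal K_t$ is at least that of $\mathcal L_t$ minus $2kD_t\epsilon$. So, for $t\in\mathcal T$,

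$$r_t\le k\epsilon+2kD_t\epsilon+\sum_{i\in\mathcal K_t}e_{i,t}+\sum_{i\in\mathcal L_t}e_{i,t}+F_t.$$

Given $\mathcal F_{t-1}$, the draw $D_t$ has mean $1/3$, and $\mathcal K_t=\mathcal L_t$ with probability at least $6/7$. Therefore

$$\mathbb E\sum_{t\in\mathcal T}r_t\le\mathbb E\Big[2k\epsilon|\mathcal T|+3\mathcal E+\sum_{t\in\mathcal T}F_t\Big]. \tag{13}$$

Call $j$ *missed* at $t\in\mathcal T$ if its term in $F_t$ is positive. Then

$$v_{j,t}\le\ell_t\le v_{\pi_t(j),t}<\mu_j. \tag{14}$$

By Lemma 2(c), a missed user is calibrated. By (11), it has $s_j\le W_jm_j$ and $\mu_j-v_{j,t}\le\epsilon_jW_j$.

If $\sigma_j>\rho$, the total contribution of $j$ over the phase is thus at most $T\epsilon_jW_j=\psi_jW_j$.

If $\sigma_j\le\rho$, then $\epsilon_j=\epsilon$. Define the *type* of $j$ at step $t$ as the least $d\in\mathcal D$ with $s_j\le dm_j$ and $\mu_j-v_{j,t}\le d\epsilon$. The type is at most $W_j$. The set $J_t(d)$ of missed users of type $d$ is $\mathcal F_{t-1}$-measurable, and each of its members contributes at most $d\epsilon$ to $F_t$.

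Call $t\in\mathcal T$ *$d$-critical* if $|J_t(d)|>k/d^2$, and let $N_d$ be the number of such steps. Since $\sum_{d\in\mathcal D}1/d=1$,

$$\sum_{t\in\mathcal T}F_t\le\sum_{j\in\mathcal C}\psi_jW_j+k\epsilon|\mathcal T|+\sum_{d\in\mathcal D}kd\epsilon N_d. \tag{15}$$

*Step 3: a rare event for each user.* Let $A_i(d)$ be the event that at least $k/(2d^2)$ pioneers $j\ge i$ satisfy both

$$|\mu_j-\mu_i|\le2d^7\epsilon\qquad\text{and}\qquad W_j\ge d.$$

The first condition allows at most $5d^7$ cells, hence at most $5kd^7$ pioneers. For $j\ge i$, being a pioneer that satisfies the first condition is an $\mathcal H_j$-measurable event. Apply (10) given $\mathcal H_j$, sum over $j$, and use Markov's inequality given $\mathcal H_i$. This yields

$$\mathbb P(A_i(d)\mid\mathcal H_i)\le Cd^9e^{-d^{1/3}/13}.$$

No independence between users is needed here. Put $Y_i=W_i^2+\sum_{d\in\mathcal D}d^7\mathbf 1_{A_i(d)}$. The last bound, (10) and Minkowski's inequality give

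$$\mathbb E[Y_i^3\mid\mathcal H_i]\le C. \tag{16}$$

*Step 4: counting critical steps.* Suppose that $t$ is $d$-critical and $D_t=d$, and write $f=|J_t(d)|$. For $j\in J_t(d)$, the four numbers in (14) lie within $d\epsilon$ of each other. Thus $j$ and $\pi_t(j)$ belong to $\mathcal B_t$. Also $s_j\le d\,m(\bar\sigma_j)$, so $j$ is in the queue.

The queue therefore contains $J_t(d)$, and at least $f$ places are offered to it. In particular, its first $\lceil f/2\rceil\ge k/(2d^2)$ members are followed.

Let $i$ be one of these members. Fewer than $f/2$ users precede it in the queue, so more than $f/2$ users $j\in J_t(d)$ have $j\ge i$. Each of them is a pioneer with $W_j\ge d$ and

$$|\mu_j-\mu_i|\le|\mu_j-\ell_t|+|\ell_t-v_{i,t}|+e_{i,t}\le2d\epsilon+e_{i,t}.$$

Hence either $e_{i,t}>d^7\epsilon$ or $A_i(d)$ occurs.

Membership of the queue also gives $i\in\mathcal C$ and $1\le s_i\le9dm_i$. A user can be followed at most $9dm_i$ times with $s_i$ in this range. Counting the pairs $(i,t)$, we obtain

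$$\frac k{2d^2}\,\#\{t:\ t\text{ is $d$-critical},\ D_t=d\}\le\frac{\mathcal E}{d^7\epsilon}+9d\sum_{i\in\mathcal C}m_i\mathbf 1_{A_i(d)}.$$

Being $d$-critical is $\mathcal F_{t-1}$-measurable, so the count on the left has expectation $d^{-3}\mathbb E[N_d]$. Since $\epsilon m_i\le\psi_i$,

$$kd\epsilon\,\mathbb E[N_d]\le\frac2d\,\mathbb E[\mathcal E]+18\,\mathbb E\sum_{i\in\mathcal C}\psi_id^7\mathbf 1_{A_i(d)}.$$

Sum over $d$ and combine with (12), (13) and (15):

$$\mathbb E\sum_{t\in\mathcal T}r_t\le C\,\mathbb E\Big[\mathcal E^0+k\epsilon|\mathcal T|+\sum_{i\in\mathcal C}\psi_iY_i\Big]. \tag{17}$$

*Step 5: adding up the phases.* Let $\bar\Phi=\mathbb E[\Phi(\mathcal P_n)^2]^{1/2}$, which we may assume finite. If $\bar\Phi=0$, all phases are empty by Lemma 2(d). Otherwise put $y=\bar\Phi/(k\rho)$. Lemma 2(d) and Markov's inequality give

$$p:=\mathbb P(\mathcal T\ne\emptyset)\le\min(1,36y^2).$$

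Clearly $\mathbb E[k\epsilon|\mathcal T|]\le k\rho\sqrt T\,p$. Applying (6) and Lemma 2(b) at the last step of the phase gives the same bound for $\mathbb E\sum_{i\in\mathcal C}\psi_i$. From (1) and the inequality $h(ax)\le(a+a^2)h(x)$, we also get

$$\mathbb E\sum_{i\in\mathcal P_n}\psi_i\le k\rho\sqrt T\,(y+y^2).$$

The set $\mathcal C$ depends on the rewards, but $\psi_i\mathbf 1\{i\in\mathcal P_n\}$ is $\mathcal H_i$-measurable. So Hölder's inequality and (16) give

$$\mathbb E\sum_{i\in\mathcal C}\psi_iY_i\le\Big(\mathbb E\sum_{i\in\mathcal C}\psi_i\Big)^{2/3}\Big(\mathbb E\sum_{i\in\mathcal P_n}\psi_iY_i^3\Big)^{1/3}\le Ck\rho\sqrt T\,p^{2/3}(y+y^2)^{1/3}.$$

As $k\rho=\bar\Phi/y$, (17) becomes

$$\mathbb E\sum_{t\in\mathcal T}r_t\le C\,\mathbb E[\mathcal E^0]+C\bar\Phi\sqrt T\min(y^{-1/3},y^{2/3}).$$

As $\rho$ ranges over the powers of two, these minima have a bounded sum. The sum of $\sqrt T$ over the epochs is at most $C\sqrt n$. The second terms therefore total at most $C\bar\Phi\sqrt n$.

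At a good step with $\rho_t=0$, every user is uncalibrated, every score is at least the corresponding mean, and $\mathcal K_t=\mathcal L_t$. Thus $r_t\le\sum_{i\in\mathcal K_t}e_{i,t}$.

It remains to bound the errors of followed uncalibrated users over all good steps. We have $\Lambda_i\le C\ln(2nK_n)$ throughout. By Lemma 2(c), these errors total at most $CK_n\ln(2nK_n)(2+\ln n)$. Finally, the steps that are not good cost at most $5$ in expectation. □

**Proof of Proposition 2.** Fix $\eta>0$ such that $5\eta$ is smaller than every positive difference of means in $\mathcal U$. In this proof, constants may depend on $k$, $\eta$ and the reward laws. Note that $\Lambda_i=(1+o(1))\ln T$, uniformly in $i$.

*Step 1: the policy nearly ranks users by $U$.* Call a step *regular* if it is good and

$$U_{i,t}\ge U_{j,t}-\eta\qquad(i\in\mathcal K_t,\ j\in\mathcal P_t\setminus\mathcal K_t).$$

At good steps, $\rho_t$ is bounded, and $\bar\sigma_i$ is at least the smallest positive standard deviation. So calibrated users have $B(\bar\sigma_i,s)\ge cT^{1/4}s^{-3/4}$ for some $c>0$.

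Let $T$ be large. If $s_i\le T^{1/4}$, this bonus exceeds $1$, and $v_{i,t}=U_{i,t}$. If $s_i>T^{1/4}$, then (9) and Lemma 2(a) give $U_{i,t}-\widehat\mu_{i,s_i}\le\eta/2$. Hence all users satisfy $U_{i,t}-\eta/2\le v_{i,t}\le U_{i,t}$.

By (8), such a good step is regular unless $4D_t\epsilon>\eta$, which has conditional probability $O(T^{-3/2})$. With Lemma 2, the total number $Z$ of irregular steps has finite expectation.

*Step 2: domination.* By Lemma 2(a), there are only $O(\ln2n)$ good steps $t\le n$ at which a followed user has $U_{i,t}>\mu_i+\eta$. This bound is deterministic. A regular step with $r_t>0$ is of this kind, because some followed $i$ and unfollowed $j$ have $\mu_j>\mu_i+5\eta$. Hence $R_n\le kZ+O(\ln2n)$. By the reverse Fatou lemma, it suffices to bound $\limsup R_n/\ln n$ almost surely.

*Step 3: users with mean above $\theta$ are eventually always followed.* Almost surely, all late steps are regular and have pool $\mathcal P_\infty$. Call a user *low* if $\mu_i\le\theta$. Every step follows at least one low user.

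By the count in Step 2, each late epoch $T$ contains a step $t$ at which all followed low users have $U_{i,t}\le\theta+\eta$. By regularity, all low users then have $U_{i,t}\le\theta+2\eta$.

Apply Lemma 1(b) with $\alpha$ equal to the ratio of the values of $\Lambda_i$ in epochs $T$ and $2T$. It gives $U_{i,t'}\le U_{i,t}/\alpha$ for every $t'$ in epoch $2T$. Since $\alpha\to1$, all low users have $U_{i,t'}\le\theta+3\eta$ at all sufficiently late steps $t'$. A user with $\mu_j>\theta$ has $U_{j,t'}>\theta+5\eta$, so regularity forces it to be followed. Consequently $r_t=\sum_{i\in\mathcal K_t}(\delta_i)_+$ for all large $t$.

*Step 4: users with mean below $\theta$.* Let $\delta_i>0$ and $x=\theta-2\eta$. If $i$ is followed at a late step, some user with mean at least $\theta$ is not. Then $U_{i,t}\ge\theta-\eta>x$, so either $s_i=0$ or

$$s_iI(\widehat\nu_{i,s_i},x)\le\Lambda_i+\ln(s_i+1).$$

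The strong law of large numbers, applied at a maximizer in (5), gives $\liminf_sI(\widehat\nu_{i,s},x)\ge I(\nu_i,x)>0$. Hence $\limsup_n\tau_i(n)/\ln n\le1/I(\nu_i,x)$ almost surely.

Letting $\eta\to0$ along a sequence and using Lemma 1(c) proves the first inequality of the proposition. The second follows from Lemma 1(a). □

## 4 Optimality

For a fixed pool of independent users with means below $1$, the first constant in Proposition 2 is optimal. No policy whose regret is $o(n^a)$ on every instance, for every $a>0$, has a smaller one (Anantharam, Varaiya, and Walrand 1987; Luedtke, Kaufmann, and Chambaz 2019). We now turn to Proposition 1.

### 4.1 A Lower Bound for Every Variance Profile

**Proposition 3.** *Let $K\ge2k$ and $n\ge K/k$. Let $\frac12\ge\sigma_1\ge\dots\ge\sigma_K\ge0$, and compute $\Phi$ from these numbers. For every policy, there is a fixed pool of $K$ independent users, with variances at most $\sigma_1^2,\dots,\sigma_K^2$, on which*

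$$\mathbb E[R_n]\ge\frac{\Phi\sqrt n+K}{120}.$$

*Proof. Step 1: weights.* We choose $x_1,\dots,x_{K-k}\in[0,1]$ with $\sum x_i^2\le k$ and $\sum\sigma_ix_i\ge\Phi/2$. If $\Phi_1\ge\Phi_2$, take $x_i=\mathbf 1\{i\le k\}$. Otherwise take $x_i=k\sigma_{i+k}/\Phi_2$. In that case $x_i\le\Phi_1/\Phi_2<1$, $\sum x_i^2=k$ and $\sum\sigma_ix_i\ge\Phi_2$.

*Step 2: a random instance.* Put $p_i=x_i^2/2$. Call $i\le K-k$ *active* if $p_in\ge1/4$, and then set $\gamma_i=1/(4\sqrt{p_in})\le1/2$.

Give the active users independent signs $\xi_i$, with $\mathbb P(\xi_i=+1)=p_i$. Active user $i$ pays $\frac12+\sigma_i$ with probability $(1+\xi_i\gamma_i)/2$, and $\frac12-\sigma_i$ otherwise. All other users, of whom there are at least $k$, always pay $\frac12$. If at most $k$ signs are positive, then

$$R_n=\sum_{\xi_i=+1}\gamma_i\sigma_i(n-\tau_i(n))+\sum_{\xi_i=-1}\gamma_i\sigma_i\tau_i(n). \tag{18}$$

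Fix an active user $i$ and all the other signs. Write $\mathbb E_\pm$ for the expectation given $\xi_i=\pm1$. We claim that

$$p_i\,\mathbb E_+[n-\tau_i(n)]+(1-p_i)\,\mathbb E_-[\tau_i(n)]\ge p_in/4. \tag{19}$$

This is clear if $\mathbb E_-[\tau_i(n)]\ge p_in/2$. Otherwise, the chain rule bounds the divergence between the two laws of the history:

$$\mathrm{KL}(\mathbb P_-,\mathbb P_+)\le\mathbb E_-[\tau_i(n)]\,\gamma_i\ln\frac{1+\gamma_i}{1-\gamma_i}\le\frac{p_in}2\cdot3\gamma_i^2=\frac3{32}.$$

By Pinsker's inequality, $\mathbb E_+[\tau_i(n)]\le p_in/2+n/4\le n/2$, which proves (19).

Since $\sum p_j\le k/2$, with probability at least $1/2$ fewer than $k$ of the other signs are positive. On this event, (18) holds for either value of $\xi_i$. As $R_n$ and all the terms of (18) are nonnegative, the average regret is at least

$$\frac18\sum_{i\text{ active}}\gamma_i\sigma_ip_in=\frac1{32}\sum_{i\text{ active}}\sigma_i\sqrt{p_in}\ge\frac{\Phi\sqrt n}{64\sqrt2}-\frac K{128}\ge\frac{\Phi\sqrt n-K}{100}.$$

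*Step 3: the additive term.* Now let a uniformly random set of $k$ users always pay $1$, and let the others pay $0$. By symmetry, the $m$-th distinct user tried pays $1$ with probability $k/K$. At most $tk$ users have been tried by step $t$, so the expected reward at that step is at most $tk^2/K$. Each step $t\le K/(2k)$ thus has expected regret at least $k/2$, for a total of at least $K/8$.

The worst-case regret is at least each of these two bounds. Averaging them with weights $5/6$ and $1/6$ proves the proposition. □

### 4.2 Examples

For $K\ge2k$, Propositions 1 and 3 show that the minimax regret is $\Theta(\Phi\sqrt n)$ as soon as $\Phi\sqrt n\ge K\ln^2(2nK)$. Adaptive discovery, unknown variances and an unknown horizon together cost only a universal factor.

- If all standard deviations equal $\sigma$, the rate is $\sigma\sqrt{kKn}$.
- If $k=1$, the rate is $(n\sum_i\sigma_i^2)^{1/2}$.
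- If $\sigma_i=1/(2i)$, so that a few users account for most of the variability, the rate is $\ln(ek)\sqrt n$. The expression $(kn\sum_i\sigma_i^2)^{1/2}$ would give $\sqrt{kn}$ here.

## 5 Related Work

### 5.1 Changing Sets of Arms

The capture problem and the use of variances in it are due to Gisselbrecht et al. (2015). Regret against the best available arms comes from sleeping bandits (Kleinberg, Niculescu-Mizil, and Sharma 2010), where arms may also disappear. Abhishek et al. (2021) and Huang, Hu, and Pan (2026) study the combinatorial case. Their worst-case bounds carry logarithmic factors in $n$ and do not adapt to variances.

For a single play, Ghalme et al. (2021) study growing pools and obtain sublinear regret under assumptions on the arrival time of the best arm. Zheng, Xu, and Yang (2026) obtain sublinear guarantees by screening arriving arms. Our bound makes no assumption on arrivals, and is informative when the pool is small compared with $kn$.

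### 5.2 Bandits with a Fixed Set of Arms

Without variance information, the minimax rate for $K\ge2k$ is $\sqrt{kKn}$ (Audibert, Bubeck, and Lugosi 2014; Lattimore et al. 2018). Ye et al. (2025) come within a factor $\ln k$ of it with an index policy.

The closest variance-adaptive result we know is that of Zhou et al. (2024), who allow general action sets. They obtain $(kn\sum_i\sigma_i^2)^{1/2}$, and a refinement using covariances, up to factors polylogarithmic in $n$. For the choice of any $k$ arms, Proposition 1 removes these factors from the leading term and gives the optimal dependence on the variance profile.

For fixed pools, the constant of Proposition 2 was attained by Komiyama, Honda, and Nakagawa (2015) for Bernoulli rewards, and by Luedtke, Kaufmann, and Chambaz (2019) for exponential families and finitely supported rewards. Step 3 of our proof of Proposition 2 follows their plan of showing that the best arms are almost always played. Our contribution there is to keep this constant under discovery, together with Proposition 1.

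Several ingredients are borrowed. The bound $U_{i,t}$ is a variant of empirical KL-UCB (Cappé et al. 2013). Its martingale analysis follows Cover (1991) and Agrawal, Juneja, and Koolen (2021). Reducing the bonus and paying for underestimation on average is the idea of MOSS (Audibert and Bubeck 2009). Garivier et al. (2022) combine these two kinds of index for a single play. Pairing chosen arms with optimal ones follows Kveton et al. (2014). The draw $D_t$ spreads effort over all scales in the spirit of Luby, Sinclair, and Zuckerman (1993). The expression $\Phi$ is Holmstedt's (1970) formula for interpolation between $\ell_1$ and $\ell_2$. We have not seen the seniority rule or its analysis elsewhere.

## 6 Conclusion

We have shown that the users of a social medium need not be known in advance for a capture policy to have optimal regret. One policy attains both the optimal logarithmic constant and the optimal worst-case order for each variance profile, whatever the discovery mechanism.

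Three questions remain. The upper bound holds for all $k$, but we prove it optimal only for $K\ge2k$, which is the regime of data capture. The additive terms of Propositions 1 and 3 differ by a factor $\ln^2(2nK)$. Finally, the constant in Proposition 1 is large and we report no experiments, so the policy has yet to be compared with CUCBV on real streams.

## References

Abhishek, K.; Ghalme, G.; Gujar, S.; and Narahari, Y. 2021. Sleeping combinatorial bandits. arXiv:2106.01624.

Agrawal, S.; Juneja, S.; and Koolen, W. M. 2021. Regret minimization in heavy-tailed bandits. In *COLT*.

Anantharam, V.; Varaiya, P.; and Walrand, J. 1987. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. *IEEE Transactions on Automatic Control* 32(11).

Audibert, J.-Y., and Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. In *COLT*.

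Audibert, J.-Y.; Bubeck, S.; and Lugosi, G. 2014. Regret in online combinatorial optimization. *Mathematics of Operations Research* 39(1).

Cappé, O.; Garivier, A.; Maillard, O.-A.; Munos, R.; and Stoltz, G. 2013. Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Annals of Statistics* 41(3).

Cover, T. M. 1991. Universal portfolios. *Mathematical Finance* 1(1).

Garivier, A.; Hadiji, H.; Ménard, P.; and Stoltz, G. 2022. KL-UCB-switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *JMLR* 23.

Ghalme, G.; Dhamal, S.; Jain, S.; Gujar, S.; and Narahari, Y. 2021. Ballooning multi-armed bandits. *Artificial Intelligence* 296.

Gisselbrecht, T.; Denoyer, L.; Gallinari, P.; and Lamprier, S. 2015. WhichStreams: A dynamic approach for focused data capture from large social media. In *ICWSM*.

Holmstedt, T. 1970. Interpolation of quasi-normed spaces. *Mathematica Scandinavica* 26.

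Honda, J., and Takemura, A. 2010. An asymptotically optimal bandit algorithm for bounded support models. In *COLT*.

Huang, Z.; Hu, B.; and Pan, J. 2026. Worst-case regret bounds for combinatorial Thompson sampling in sleeping semi-bandits. arXiv:2605.09277.

Kleinberg, R.; Niculescu-Mizil, A.; and Sharma, Y. 2010. Regret bounds for sleeping experts and bandits. *Machine Learning* 80.

Komiyama, J.; Honda, J.; and Nakagawa, H. 2015. Optimal regret analysis of Thompson sampling in stochastic multi-armed bandit problem with multiple plays. In *ICML*.

Kveton, B.; Wen, Z.; Ashkan, A.; Eydgahi, H.; and Eriksson, B. 2014. Matroid bandits: Fast combinatorial optimization with learning. In *UAI*.

Lattimore, T.; Kveton, B.; Li, S.; and Szepesvári, C. 2018. TopRank: A practical algorithm for online stochastic ranking. In *NeurIPS*.

Luby, M.; Sinclair, A.; and Zuckerman, D. 1993. Optimal speedup of Las Vegas algorithms. *Information Processing Letters* 47(4).

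Luedtke, A.; Kaufmann, E.; and Chambaz, A. 2019. Asymptotically optimal algorithms for budgeted multiple play bandits. *Machine Learning* 108.

Maurer, A., and Pontil, M. 2009. Empirical Bernstein bounds and sample variance penalization. In *COLT*.

Ye, Z.; Wang, R.; Liu, X.; and Li, S. 2025. Near-optimal regret for efficient stochastic combinatorial semi-bandits. arXiv:2508.06247.

Zheng, D.; Xu, X.; and Yang, Y. 2026. Multi-armed bandits with arriving arms: Sequential screening, dynamic regret, and sublinear guarantees. arXiv:2606.09002.

Zhou, J.; Gaillard, P.; Rahier, T.; Zenati, H.; and Arbel, J. 2024. Towards efficient and optimal covariance-adaptive algorithms for combinatorial semi-bandits. In *NeurIPS*.
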